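\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Lkey}{L_{\mathrm{key}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Autodidactic Neurosurgeon Revisited: A Determinant-Free Regret Proof for $\mu$LinUCB via Rescaling and Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Splitting a deep neural network between a mobile device and an edge server can shorten inference, provided that a good partition point is found. Zhang, Chen and Xu learn this point with a bandit algorithm, $\mu$LinUCB, and bound its regret over $T$ frames by $\max\{O(T^{0.5+\mu}\log(T/\delta)),O(T^{1-\mu})\}$ with probability $1-\delta$. Their proof combines a case analysis with two imported results, a confidence ellipsoid and the elliptical potential lemma. This paper gives a self-contained proof in three short lemmas. One inequality covers every frame, the prediction error is bounded by rescaling an integral that is never evaluated, and the confidence widths are summed by counting. No determinant appears. The proof applies to the original algorithm and parameters. It also removes the factor $T^\mu$, giving regret $O(\sqrt{T\log(T/\delta)}+T^{1-\mu})$ for any fixed network.
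\end{abstract}

\section{Introduction}

Many mobile applications depend on deep neural networks (DNNs) that are too slow to run on the device alone. Collaborative inference runs the first layers locally and sends their output to a server \cite{kang}. The best place to cut the network depends on the wireless link and the server load, which the device usually cannot observe.

Autodidactic Neurosurgeon (ANS), due to Zhang, Chen and Xu \cite{ans}, learns the cut from delay feedback. Its algorithm, $\mu$LinUCB, is a version of LinUCB \cite{chu} that explores less on important frames and is forced to offload once every $T^\mu$ frames. Theorem 1 of \cite{ans} states that, with probability at least $1-\delta$, the regret is at most
\begin{equation}\label{eq:original}
\max\{O(T^{0.5+\mu}\log(T/\delta)),\ O(T^{1-\mu})\}.
\end{equation}

\subsection{Why Another Proof?}
The proof in \cite{ans} is organized around an apparent obstacle: a frame processed entirely on the device yields no feedback. However, the delay of that decision is already known, so its confidence interval has width zero. When the confidence intervals are valid, the learner underestimates the delay of every alternative. If it still prefers the device, then the device is optimal and the frame has no regret.

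This observation brings the problem within reach of the generic analysis of linear bandits \cite{aps,ls}. That analysis in turn does more than is needed here. It tracks the determinant of the design matrix twice, once to bound the prediction error and once to sum the confidence widths. Both uses can be avoided.

\subsection{Our Contribution}
We give a proof of \eqref{eq:original} with the following features.

(1) It treats offloaded, on-device and forced frames with the same inequality.

(2) It needs no determinant, no formula for a Gaussian integral and no result from the bandit literature. Its only probabilistic inequality is Ville's maximal inequality.

(3) It proves the full statement, for unbounded sub-Gaussian noise and the exploration parameter of \cite{ans}, with constants that do not depend on the number of partition points.

(4) It sharpens the bound. For a fixed network, the best rate over $\mu$ improves from $T^{0.75}\log T$ to $\sqrt{T\log T}$.

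The ideas that remain, optimism and the method of mixtures, are classical. Section \ref{sec:related} gives the origin of each step.

\section{System Model}\label{sec:model}
This section recalls the model and the algorithm of \cite{ans}.

\subsection{Deep Neural Network Partition}
The partition points are $\cP=\{0,1,\dots,P\}$ with $P\ge1$. Point $p$ has a known front-end delay $d^{\mathtt f}_p$ and a known feature vector $x_p\in\mathbb R^d$; in ANS, $d=7$. Point $P$ is pure on-device processing, and $x_P=0$. The expected end-to-end delay is
\[
D_p=d^{\mathtt f}_p+\theta^{*\top}x_p,
\]
where $\theta^*$ is unknown. For frame $t=1,\dots,T$, the device sees an importance weight $L_t$ and selects a point $p_t$. We write $z_t=x_{p_t}$. If $p_t\ne P$, the device observes the offloading delay $y_t=\theta^{*\top}z_t+\eta_t$. If $p_t=P$, we set $y_t=\eta_t=0$. The regret is
\[
R(T)=\sum_{t=1}^T(D_{p_t}-D^*),\qquad D^*=\min_{p\in\cP}D_p.
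\]

Let $\cH_{t-1}$ be the history up to and including the selection of $p_t$. We assume the following, for positive constants $C_\eta,C_\theta,C_x$ and $0<\Lkey<1$.

(i) $\mathbb E[e^{\lambda\eta_t}\mid\cH_{t-1}]\le e^{\lambda^2C_\eta^2/2}$ for all real $\lambda$.

(ii) $\|\theta^*\|_2\le C_\theta$.

(iii) $\|x_p\|_2\le C_x$ for all $p$.

(iv) $0\le L_t\le\Lkey$ for all $t$.

\noindent These are assumptions (i)--(iv) of \cite{ans}, except that the weights may take more than two values.

\subsection{$\mu$LinUCB}
The algorithm has parameters $\alpha,\beta>0$ and $\mu\ge0$. It maintains
\begin{equation}\label{eq:update}
A_t=\beta I_d+\sum_{s\le t}z_sz_s^\top,\qquad
b_t=\sum_{s\le t}y_sz_s,\qquad
\hat\theta_t=A_{t-1}^{-1}b_{t-1}.
\end{equation}
The pseudocode in \cite{ans} skips the update when $p_t=P$. This agrees with \eqref{eq:update}, since then $z_t=0$.

The forced sampling frames are $\cF=\{\lceil nT^\mu\rceil: n\in\mathbb N,\ 1\le n\le T^{1-\mu}\}$, so $|\cF|=\lfloor T^{1-\mu}\rfloor$. The admissible set $\cP_t$ is $\cP\setminus\{P\}$ if $t\in\cF$, and $\cP$ otherwise. Writing $\|u\|_A=\sqrt{u^\top Au}$, the algorithm selects a point $p_t\in\cP_t$ that minimizes the index
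\begin{equation}\label{eq:index}
\hat D_t(p)=d^{\mathtt f}_p+\hat\theta_t^\top x_p-\alpha\sqrt{1-L_t}\,\|x_p\|_{A_{t-1}^{-1}}.
\end{equation}
We call $w_t=\|z_t\|_{A_{t-1}^{-1}}$ the \emph{width} of frame $t$.

\section{Regret of Autodidactic Neurosurgeon}
We first identify the steps that make the existing proof long. We then describe their replacements and state the guarantee.

\subsection{The Existing Analysis and its Limitation}

\underline{\textbf{Limitation \#1}}: The proof in \cite{ans} sorts frames into three sequences and bounds the one-step regret in four cases. On-device frames are charged to offloaded frames through an auxiliary action. One offloaded frame may be charged $T^\mu$ times, which produces the factor $T^\mu$ in \eqref{eq:original}.

\underline{\textbf{Limitation \#2}}: The prediction error bound is imported from \cite[Theorem 2]{aps}. Its proof separates the ridge bias from the noise, evaluates a multivariate Gaussian mixture, and bounds the resulting determinant.

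\underline{\textbf{Limitation \#3}}: The widths are summed by the elliptical potential lemma \cite[Lemma 11]{aps}. This takes a determinant identity, a logarithmic inequality and a determinant--trace inequality.

\subsection{A Determinant-Free Analysis}

\underline{\textbf{Mitigation \#1}}: We compare $p_t$ with the best \emph{admissible} point. The comparison is the same for every frame. On a forced frame, the best admissible delay exceeds $D^*$ by the constant
\[
\Delta=\min_{p\ne P}D_p-D^*\ge0.
\]

\underline{\textbf{Mitigation \#2}}: Since $\alpha$ is fixed in advance, a confidence radius that adapts to $A_t$ is of no use to the algorithm. We therefore replace $A_t$ by a multiple of the identity before integrating. The two integrals to be compared then differ by a change of scale, and their common factor cancels.

\underline{\textbf{Mitigation \#3}}: The features do not change between frames, so the $n$-th selection of a point has width $O(1/\sqrt n)$. This suffices for any fixed network. For constants independent of $P$, we use the slack in \eqref{eq:original}: the geometric mean of its two terms is $T^{3/4}\sqrt{\log(T/\delta)}$. A crude bound $\sum_tw_t=O(T^{3/4})$ is thus enough, and a telescoping trace provides it.

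\subsubsection*{Theoretical Performance Guarantee}
Define
\[
\kappa=1+\frac{C_x^2}{\beta},\qquad
\rho^2=\beta C_\theta^2+C_\eta^2\Big[d\log\Big(1+\frac{TC_x^2}{\beta}\Big)+2\log\frac1\delta\Big].
\]

\begin{theorem}\label{thm:main}
Assume (i)--(iv), let $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:alpha}
(1-\Lkey)\,\alpha^2\ge\rho^2.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
0\le R(T)-\Delta|\cF|\le2\alpha\sqrt\kappa\,\min\big\{2\sqrt{PT},\ d^{1/4}T^{3/4}\big\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

When $\alpha=O(\sqrt{\log(T/\delta)})$, either term of the minimum gives \eqref{eq:original} by itself.

\subsubsection*{Handling the Original Parameters}
The parameters in \cite{ans} satisfy $\beta\ge1$ and
\begin{equation}\label{eq:alpha0}
\alpha=\frac{C_\theta+C_\eta\sqrt H}{1-\Lkey},\qquad H=d\log\frac{1+TC_x^2}{\delta}.
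\end{equation}
Their Lemma 1 writes this formula with the number $M\le T$ of offloaded frames. That number is not known in advance, and we replace it by $T$, as their final bound does. Also, the result they quote from \cite{aps} has $\sqrt\beta\,C_\theta$ where \eqref{eq:alpha0} has $C_\theta$. We cover both versions.

\begin{corollary}[Theorem 1 of \cite{ans}]\label{cor:original}
Assume (i)--(iv), $\beta\ge1$ and $d\ge2$, which includes the dimension $d=7$ of ANS. Let $\alpha$ be given by \eqref{eq:alpha0}, with or without the factor $\sqrt\beta$. For all $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(T)\le C\max\{T^{0.5+\mu}\log(T/\delta),\ T^{1-\mu}\}.
\]
The constant $C$ depends only on $d,\beta,C_\eta,C_\theta,C_x,\Lkey$ and $\max_pD_p-D^*$. The same conclusion holds for all $d\ge1$ and $\beta>0$ if $\alpha$ is chosen to give equality in \eqref{eq:alpha}.
\end{corollary}
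\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

\section{Discussions}

\subsubsection*{Comparison of Proofs}
We know of no published proof of \eqref{eq:original} other than that of \cite{ans}. A stronger benchmark is the proof obtained by combining Mitigation \#1 with the shortest generic analysis we know: the confidence ellipsoid of \cite{flynn,kirschner}, followed by the argument of \cite[Chapter 19]{ls}. Table \ref{tab:compare} lists what each proof uses once its imported results are written out. The saving over this benchmark is smaller than the saving over \cite{ans}, and consists of the steps that involve determinants.

\begin{table}[ht]
\centering
\caption{Ingredients of the three proofs.}\label{tab:compare}
\begin{tabular}{|l|c|c|c|}
\hline
 & Original & Benchmark & This paper\\
\hline
Frame classes, cases and charging & yes & no & no\\
Separate bound on the ridge bias & yes & no & no\\
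Multivariate Gaussian integral formula & yes & yes & no\\
Upper bound on a determinant & yes & yes & no\\
Log-determinant potential & yes & yes & no\\
Mixture of supermartingales & yes & yes & yes\\
Optimism & yes & yes & yes\\
\hline
\end{tabular}
\end{table}

The elliptical potential lemma is still the better tool if one wants a $\sqrt T$ rate uniformly in $P$, which is more than \eqref{eq:original} asserts. For $\beta\ge\max\{1,C_x^2\}$, it states that $\sum_tw_t^2\le2d\log(1+TC_x^2/(\beta d))$ \cite[Lemma 11]{aps}. By Cauchy--Schwarz, it can replace our Lemma \ref{lem:width}. The right side of \eqref{eq:main} then becomes $2G(T)$, where $G(T)=\alpha\sqrt{2Td\log(1+TC_x^2/(\beta d))}$. The corresponding term in \cite{ans} is $(2+3T^\mu)G(T)$.

\subsubsection*{Forced Sampling Frequency}
The lower bound in \eqref{eq:main} shows that the term $T^{1-\mu}$ is unavoidable when on-device processing is the unique optimum. Otherwise $\Delta=0$ and this term disappears. For a fixed network and equality in \eqref{eq:alpha}, every $\mu\ge0.5$ gives regret $O(\sqrt{T\log(T/\delta)})$.

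These conclusions, like \eqref{eq:original}, concern a fixed $\theta^*$. The experiments of \cite{ans} show that forced sampling helps when the environment changes, and our analysis does not address that setting.

\section{Related Work}\label{sec:related}

\textbf{Deep Neural Network Partition.} Neurosurgeon \cite{kang} selects a partition from offline profiles, and ANS \cite{ans} learns it online. Later work learns a network path together with the partition \cite{huang}, or shares feedback among several devices \cite{cans}. These works extend the system. We keep the system of \cite{ans} and shorten its analysis.

\textbf{Confidence Bounds for Least Squares.} Integrating exponential supermartingales is the method of mixtures of Robbins and Siegmund \cite{rs}. It was developed for self-normalized processes in \cite{pena} and applied to linear bandits in \cite{aps}. Flynn et al.\ \cite{flynn} and Kirschner et al.\ \cite{kirschner} absorb the ridge bias into the mixture, and theirs are the closest arguments to our Lemma \ref{lem:error}. That lemma is a weaker form of their ellipsoid; our change is to compare the integrals by scaling instead of evaluating them. Another route derives such bounds from regret guarantees for online regression \cite{chen}.

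\textbf{Contextual Bandit Learning.} The chain of inequalities in Lemma \ref{lem:step} is the usual optimism argument \cite{dani,aps,ls}. The weighted exploration term of $\mu$LinUCB was inspired by AdaLinUCB \cite{guo}. Bounding widths by selection counts is standard for finitely many arms \cite{auer,ls}, and per-action counts are used to prove concentration for LinUCB in \cite{liu}. Potentials based on other powers of the design matrix are studied in \cite{carpentier,zhu}, and the trace argument in Lemma \ref{lem:width} is an easy member of that family. Our contribution is to show that these lighter tools suffice for $\mu$LinUCB, and that on-device processing needs no separate treatment.

\section{Conclusions}
We proved the regret bound of $\mu$LinUCB from a rescaled integral, one comparison per frame and an elementary sum of widths. The proof is self-contained and covers the original parameters. It also shows that, in a stationary environment, the factor $T^\mu$ in the original bound comes from the analysis, while the term $T^{1-\mu}$ is a real cost of forced sampling.

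\begin{thebibliography}{99}
\bibitem{kang} Y. Kang, J. Hauswald, C. Gao, A. Rovinski, T. Mudge, J. Mars, and L. Tang, ``Neurosurgeon: Collaborative intelligence between the cloud and mobile edge,'' in \emph{ASPLOS}, 2017.
\bibitem{ans} L. Zhang, L. Chen, and J. Xu, ``Autodidactic Neurosurgeon: Collaborative deep inference for mobile edge intelligence via online learning,'' in \emph{The Web Conference}, 2021. arXiv:2102.02638.
\bibitem{chu} W. Chu, L. Li, L. Reyzin, and R. Schapire, ``Contextual bandits with linear payoff functions,'' in \emph{AISTATS}, 2011.
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.
\bibitem{ls} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{flynn} H. Flynn, D. Reeb, M. Kandemir, and J. Peters, ``Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures,'' arXiv:2309.14298, 2023.
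\bibitem{kirschner} J. Kirschner, A. Krause, M. Meziu, and M. Mutn\'y, ``Confidence estimation via sequential likelihood mixing,'' arXiv:2502.14689, 2025.
\bibitem{huang} Y. Huang, L. Zhang, and J. Xu, ``Learning the optimal path and DNN partition for collaborative edge inference,'' arXiv:2410.01857, 2024.
\bibitem{cans} Z. Wu, Z. Zhang, C. Lin, Z. Xu, and J. Liu, ``CANS: Accelerating multiuser collaborative edge inference via Cooperative Autodidactic NeuroSurgeon,'' arXiv:2606.09175, 2026.
\bibitem{rs} H. Robbins and D. Siegmund, ``Boundary crossing probabilities for the Wiener process and sample sums,'' \emph{Annals of Mathematical Statistics}, vol. 41, 1970.
\bibitem{pena} V. H. de la Pe\~na, T. L. Lai, and Q.-M. Shao, \emph{Self-Normalized Processes}. Springer, 2009.
\bibitem{chen} F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, ``Self-normalized martingales and uniform regret bounds for linear regression,'' arXiv:2605.01628, 2026.
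\bibitem{dani} V. Dani, T. P. Hayes, and S. M. Kakade, ``Stochastic linear optimization under bandit feedback,'' in \emph{COLT}, 2008.
\bibitem{guo} X. Guo, X. Wang, and X. Liu, ``AdaLinUCB: Opportunistic learning for contextual bandits,'' arXiv:1902.07802, 2019.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, and P. Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol. 47, 2002.
\bibitem{liu} Y. Liu, V. Y. F. Tan, and Y. Xu, ``Sampling allocation of LinUCB: Optimal design limits in the small-gap regime,'' arXiv:2610.06213, 2026.
\bibitem{carpentier} A. Carpentier, C. Vernade, and Y. Abbasi-Yadkori, ``The elliptical potential lemma revisited,'' arXiv:2010.10182, 2020.
\bibitem{zhu} Y. Zhu, J. C. Duchi, and B. Van Roy, ``Prior diffusiveness and regret in the linear-Gaussian bandit,'' arXiv:2601.02022, 2026.
\bibitem{ville} J. Ville, \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
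\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use Ville's inequality \cite{ville}: if $Z_0,\dots,Z_n$ is a nonnegative supermartingale and $Z_0>0$ is constant, then $\mathbb P(\max_tZ_t\ge Z_0/\delta)\le\delta$. This is Markov's inequality for the process stopped when it first reaches $Z_0/\delta$.

\begin{lemma}[Prediction error bound]\label{lem:error}
With probability at least $1-\delta$, for all $1\le t\le T$ and $p\in\cP$,
\[
|(\hat\theta_t-\theta^*)^\top x_p|\le\rho\,\|x_p\|_{A_{t-1}^{-1}}.
\]
\end{lemma}
\begin{proof}
For $0\le t<T$, let $e_t=\hat\theta_{t+1}-\theta^*$. By \eqref{eq:update}, $A_te_t=-\beta\theta^*+\sum_{s\le t}\eta_sz_s$. For $u\in\mathbb R^d$, define
\[
Q_t(u)=\|e_t\|_{A_t}^2-\|u-e_t\|_{A_t}^2=2u^\top A_te_t-u^\top A_tu.
\]
The second expression gives $Q_t(u)-Q_{t-1}(u)=2\eta_t\,u^\top z_t-(u^\top z_t)^2$. Hence $e^{Q_t(u)/(2C_\eta^2)}$ is a supermartingale, by (i) with $\lambda=u^\top z_t/C_\eta^2$. By Tonelli's theorem, so is
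\[
Z_t=\int_{\mathbb R^d}e^{Q_t(u)/(2C_\eta^2)}\,du.
\]
Let $J(c)=\int_{\mathbb R^d}e^{-c\|u\|_2^2/(2C_\eta^2)}\,du$, which is finite and positive for $c>0$. Rescaling $u$ gives $J(c)=c^{-d/2}J(1)$. Now use the first expression for $Q_t$ and translate $u$ by $e_t$. Since $e_0=-\theta^*$, $A_0=\beta I_d$ and $A_t\preceq(\beta+TC_x^2)I_d$,
\[
Z_0=e^{\beta\|\theta^*\|_2^2/(2C_\eta^2)}J(\beta),\qquad
Z_t\ge e^{\|e_t\|_{A_t}^2/(2C_\eta^2)}J(\beta+TC_x^2).
\]
By Ville's inequality, with probability at least $1-\delta$ we have $Z_t\le Z_0/\delta$ for all $t<T$. Cancelling $J(1)$ and taking logarithms gives
\[
\|e_t\|_{A_t}^2\le\beta\|\theta^*\|_2^2+C_\eta^2\,d\log\frac{\beta+TC_x^2}{\beta}+2C_\eta^2\log\frac1\delta\le\rho^2.
\]
The claim follows from the Cauchy--Schwarz inequality $|e_{t-1}^\top x_p|\le\|e_{t-1}\|_{A_{t-1}}\|x_p\|_{A_{t-1}^{-1}}$.
\end{proof}

\begin{lemma}[One-step regret]\label{lem:step}
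Under \eqref{eq:alpha} and on the event of Lemma \ref{lem:error}, every frame $t$ satisfies
\[
0\le D_{p_t}-\min_{q\in\cP_t}D_q\le2\alpha w_t.
\]
\end{lemma}
\begin{proof}
The left inequality holds because $p_t\in\cP_t$. By \eqref{eq:alpha} and (iv), $\rho\le\alpha\sqrt{1-L_t}\le\alpha$. Therefore, for every $q\in\cP_t$,
\[
D_{p_t}-2\alpha w_t\le\hat D_t(p_t)\le\hat D_t(q)\le D_q,
\]
where the outer inequalities follow from \eqref{eq:index} and Lemma \ref{lem:error}, and the middle one is the selection rule.
\end{proof}

Either part of the next lemma is enough to obtain \eqref{eq:original}.

\begin{lemma}[Sum of widths]\label{lem:width}
For any sequence of selections,
\[
\text{(a)}\ \ \sum_{t=1}^Tw_t\le2\sqrt{\kappa PT},\qquad\qquad
\text{(b)}\ \ \sum_{t=1}^Tw_t\le\sqrt\kappa\,d^{1/4}T^{3/4}.
\]
\end{lemma}
\begin{proof}
Let $v_t=A_{t-1}^{-1}z_t$, so that $w_t^2=z_t^\top v_t\le C_x\|v_t\|_2$.

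(a) If frame $t$ is the $n$-th selection of $p_t$, then $A_{t-1}\succeq\beta I_d+(n-1)z_tz_t^\top$. Thus
\[
w_t^2=v_t^\top A_{t-1}v_t\ge\Big(\frac{\beta}{C_x^2}+n-1\Big)w_t^4\ge\frac n\kappa\,w_t^4,
\]
and so $w_t\le\sqrt{\kappa/n}$. A point selected $N_p$ times therefore contributes at most $2\sqrt{\kappa N_p}$ to the sum, and point $P$ contributes zero. By Cauchy--Schwarz, $\sum_{p\ne P}\sqrt{N_p}\le\sqrt{PT}$.

(b) The Sherman--Morrison identity reads $A_{t-1}^{-1}-A_t^{-1}=v_tv_t^\top/(1+w_t^2)$, and $1+w_t^2\le\kappa$ because $A_{t-1}\succeq\beta I_d$. Taking traces and summing over $t$,
\[
\sum_{t=1}^Tw_t^4\le C_x^2\sum_{t=1}^T\|v_t\|_2^2\le\kappa C_x^2\operatorname{tr}(A_0^{-1})\le\kappa^2d.
\]
H\"older's inequality gives $\sum_tw_t\le T^{3/4}(\kappa^2d)^{1/4}$.
\end{proof}

Finally, $\min_{q\in\cP_t}D_q=D^*+\Delta\mathbf 1\{t\in\cF\}$. Summing Lemma \ref{lem:step} over all frames gives, with probability at least $1-\delta$,
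\[
0\le R(T)-\Delta|\cF|\le2\alpha\sum_{t=1}^Tw_t,
\]
and Lemma \ref{lem:width} yields \eqref{eq:main}. \qed

\section{Proof of Corollary \ref{cor:original}}\label{app:cor}

Each choice of $\alpha$ in the corollary is $O(\sqrt{\log(T/\delta)})$ for $T\ge2$. Whenever \eqref{eq:alpha} holds, Theorem \ref{thm:main} therefore gives
\[
R(T)\le\Delta T^{1-\mu}+O\big(T^{3/4}\sqrt{\log(T/\delta)}\big),
\]
with a constant independent of $P$ and $\mu$. This is the required bound, because
\[
T^{3/4}\sqrt{\log(T/\delta)}=\sqrt{T^{0.5+\mu}\log(T/\delta)\cdot T^{1-\mu}}\le\max\{T^{0.5+\mu}\log(T/\delta),\ T^{1-\mu}\}.
\]

It remains to check \eqref{eq:alpha} for the choice \eqref{eq:alpha0}. Since $\beta\ge1$ and $d\ge2$, we have $\rho^2\le\beta C_\theta^2+C_\eta^2H$. With the factor $\sqrt\beta$, condition \eqref{eq:alpha} thus holds for every $T$. Without it,
\[
(1-\Lkey)\alpha^2\ge\frac{C_\eta^2H}{1-\Lkey}\ge C_\eta^2H+\Lkey C_\eta^2\,d\log(1+TC_x^2).
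\]
The last term is at least $\beta C_\theta^2$ for all $T\ge T_0$, where $T_0$ does not depend on $\delta$, $\mu$ or $P$. So \eqref{eq:alpha} holds for $T\ge T_0$. For $T<T_0$, the trivial bound $R(T)\le T_0(\max_pD_p-D^*)$ is absorbed into $C$. \qed

\end{document}
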